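# THE WORST CASE FOR LINEAR BOUNDS ON THE EMPIRICAL DISTRIBUTION FUNCTION OF INDEPENDENT OBSERVATIONS, AT LEVELS UP TO 9 PER CENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $\mathbb F_N$ be the empirical df of $N$ independent rv's with continuous df's, $\bar F_N$ the average of these df's and $X_{1:N}$ the smallest observation. We study the infima $A(\beta)$ and $B(\beta)$, over all $N$ and all df's, of the probabilities that

(a) $\mathbb F_N\le\beta^{-1}\bar F_N$ on $(-\infty,\infty)$,

(b) $\mathbb F_N\ge\beta\bar F_N$ on $[X_{1:N},\infty)$.

For $\beta\le 1/8$ and every $N\ge2$, a least favourable sample for (a) consists of one exceptional observation and $N-1$ i.i.d. ones. In this range we obtain an exact variational formula for $A(\beta)$, which gives $A(\beta)=(1-\beta)^2e^\beta-\beta^4/2+O(\beta^5)$ as $\beta\to0$. For $\beta\le1/4$ we find $B(\beta)$ in closed form. Both infima are positive for every $\beta<1$, and their logarithms have exact order $-(1-\beta)^{-1}$ as $\beta\to1$.

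KEY WORDS & PHRASES: *Empirical distribution function, linear bounds, least favourable distribution, Simes test.*

## 1. NOTATION AND RESULTS

Throughout, $X_1,\ldots,X_N$ are independent random variables (rv's) with continuous distribution functions (df's) $F_1,\ldots,F_N$. We write $X_{1:N}\le\ldots\le X_{N:N}$ for the order statistics, $\mathbb F_N$ for the empirical df, and $\bar F_N=N^{-1}\sum_iF_i$. For $0<\beta<1$ put $\lambda=1/\beta$ and

$$A_N(\beta)=\inf P\big(\mathbb F_N(x)\le\beta^{-1}\bar F_N(x)\text{ for all }x\big),$$

$$B_N(\beta)=\inf P\big(\mathbb F_N(x)\ge\beta\bar F_N(x)\text{ for all }x\ge X_{1:N}\big),$$

the infima being over $F_1,\ldots,F_N$. Let $A=\inf_NA_N$ and $B=\inf_NB_N$.

Let $\mathcal K_\beta$ be the set of sequences $a=(a_j)_{j\ge1}$ with $a_1=\beta$, $0\le a_j\le\beta$ and $\sum a_j\le1$. Given $a\in\mathcal K_\beta$, place independent Poisson numbers of points, with means $\beta-a_j$, at the integers $j\geq1$. Add one independent point, which lies at $j$ with probability $a_j$ and is absent with probability $1-\sum a_j$. Let $J(a)$ be the probability that, for every $k\ge1$, fewer than $k$ points lie in $\{1,\ldots,k\}$.

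**THEOREM.**

(a) *Let $\beta\le1/8$. For every $N\ge2$ the infimum $A_N(\beta)$ is attained with $F_2=\ldots=F_N$, where this common df gives no mass to $\{x:\bar F_N(x)\le\beta/N\}$. Moreover,*

$$A(\beta)=\min_{a\in\mathcal K_\beta}J(a),\tag{1.1}$$

$$\frac{(1-\beta)\beta^4}{2}\le(1-\beta)^2e^\beta-A(\beta)\le\frac{\beta^4}{2(1-\beta)(1-3.4\beta)}.\tag{1.2}$$

(b) *Let $\beta\le1/4$, and let $\theta\in(0,1)$ solve $\theta e^{-\theta}=\lambda e^{-\lambda}$. Then*

$$B(\beta)=e^{-\theta}-e^{-\lambda},\tag{1.3}$$

*and i.i.d. samples approach this value as $N\to\infty$.*

(c) *There is an absolute constant $C$ such that, for all $0<\beta<1$, both $A(\beta)$ and $B(\beta)$ lie between $e^{-C/(1-\beta)}$ and $8\cdot2^{-1/(1-\beta)}$.*

Reflection gives the corresponding statements for the right tail. The theorem also applies to the test of SIMES [10].

**COROLLARY.** *Consider all $N$ and all independent $[0,1]$-valued rv's $P_1,\ldots,P_N$ with $\sum_iP(P_i\le t)\le Nt$ for $0\le t\le1$. The supremum of $P(P_{k:N}\le\beta k/N\text{ for some }k)$ equals $1-A(\beta)$. It is less than one for every $\beta<1$, and at most $\beta+\beta^2/2$ for $\beta\le1/8$. As $\beta\to0$ it equals*

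$$\beta+\tfrac12\beta^2-\tfrac16\beta^3+\tfrac7{24}\beta^4+O(\beta^5).$$

Indeed, the rv's $\bar F_N(X_i)$ satisfy the hypothesis. Conversely, let $H$ be the averaged df of the $P_i$, and replace each $P_i$, independently, by a uniform point of $[H(P_i-),H(P_i)]$. This does not increase $P_i$, and it makes the averaged df uniform. The estimates follow from the theorem, because $(1-\beta)^2e^\beta=\sum_n(n^2-3n+1)\beta^n/n!$ and the last member of (1.2) is at most $\beta^4$.

VAN ZUYLEN [11] proved that $A(\beta)$ and $B(\beta)$ tend to one as $\beta\to0$. His proof gives $1-A=O(\beta)$ and $1-B=O(\beta^2)$, and he extended and improved these bounds in [12] and [13]; see also [9, Chapter 25]. Parts (a) and (b) characterize the values of $\beta$ for which his two assertions hold with probability at least $1-\varepsilon$, for every $\varepsilon\le0.09$. This is because $A$ and $B$ are nonincreasing, $A(1/8)\le7/8$ and $B(1/4)<0.91$.

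The best earlier estimates of $A$ known to me are those of BARBER and SAMWORTH [1], obtained in the setting of the corollary:

$$\beta+\beta^2/4\le1-A(\beta)\le\min(\beta+2\beta^2,\,1.93\beta),$$

the first inequality for $\beta\le2/3$. They place $1-A(0.05)$ in $[0.050625,\,0.055]$, whereas (1.2) places it in $[0.051230,\,0.051232]$. Their upper bound is trivial for $\beta\ge0.52$. For $B$, summing Chernoff bounds over the order statistics gives $1-B\le\sum_{k\ge1}(\lambda e^{1-\lambda})^k$, which is too large by a factor tending to $e$ as $\beta\to0$.

In the i.i.d. case the first probability is $1-\beta$ (DANIELS [4]), and the second was computed by CHANG [3]. Thus the expression in (1.3) is classical; what is proved here is that no independent sample does worse. For the Kolmogorov–Smirnov statistic, a comparison with the i.i.d. case up to a constant factor is due to BRETAGNOLLE [2].

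By (c), formula (1.3) is false for $\beta$ near one. The limits $1/8$ and $1/4$ come from the proofs, and exact values beyond them are not obtained.

The proof of (a) follows HOEFFDING [6] in changing two distributions at a time. The main point is the positivity of the resulting quadratic form, which we obtain from Schur's test with weights and a resampling argument. In (b) we replace each observation by a Poisson process, in the spirit of LE CAM [8], with a correction that turns the approximation into an inequality. We use two known results.

**LEMMA 1** (HARRIS [5]). *For nonnegative functions $f,g$ of finitely or countably many independent rv's, $Efg\ge Ef\,Eg$ if both are nondecreasing or both are nonincreasing. The inequality is reversed if they are monotone in opposite directions.*

**LEMMA 2** (hitting time theorem, see [7]). *Let $(S_k)$ be a random walk with i.i.d. integer steps $\ge-1$ and $S_0=r\ge1$. Its first visit to $0$ occurs at time $k$ with probability $(r/k)P(S_k=0)$.*

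We also recall that if $Y$ is Poisson or a sum of independent indicators, and $EY\le\mu$, then for integers $s\geq1$,

$$P(Y\ge s)\le\min\big(\mu^s/s!,\ e^{3\mu}4^{-s}\big).\tag{1.4}$$

This is Markov's inequality for $\binom Ys$ and $4^Y$.

## 2. PROOF OF THE THEOREM

The rv's $\xi_i=N\bar F_N(X_i)$ are independent, and their df's satisfy $\sum_iG_i(t)=t$ on $[0,N]$. Every family with this property occurs, as we see by taking $X_i=\xi_i$. Let $K(t)$ be the number of $\xi_i\le t$. Up to null sets, the events defining $A_N$ and $B_N$ are, respectively,

$$K(\beta k)\le k-1\quad\text{for all }k\ge1,\tag{2.1}$$

$$K(\lambda k)\ge k+1\quad\text{for all }k\ge1\text{ with }\lambda k<N.\tag{2.2}$$

**(a):** Let $\beta\le1/8$. By a *system* we mean a random collection of points on the positive integers, of one of two kinds.

- A finite system consists of finitely many independent points $Z_i$ with $\sum_iP(Z_i=j)\le\beta$ for all $j$. For such a system put $\eta=1$.
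- A Poisson system has independent Poisson counts with means at most $\beta$. For such a system put $\eta=0$.

Let $W_k$ be $k$ minus the number of points in $\{1,\ldots,k\}$, and let $\mathcal E=\{W_k\ge1\text{ for all }k\ge1\}$. The sequence $W$ increases by at most one at each step and tends to infinity almost surely. On $\mathcal E$ we may therefore define

$$\sigma=\max\{k:W_k=1\},\qquad\tau=\max\{k:W_k=2\}.$$

Then $1\le\sigma<\tau$, with $W\ge2$ after $\sigma$ and $W\ge3$ after $\tau$. Hence adding a point at $x$ preserves $\mathcal E$ exactly when $x>\sigma$. Adding points at $x\le y$ preserves it exactly when $x>\sigma$ and $y>\tau$. Write $\mathcal E_k=\mathcal E\cap\{\sigma=k\}$.

*Step 1: two estimates.* We show that for $k\ge2$,

$$E[\tau-1;\mathcal E_k]\le3.4(k-1)P(\mathcal E_k),\tag{2.3}$$

$$E[k-1-\eta\beta\tau;\mathcal E_k]\le\beta\,E[k-\sigma;\ \mathcal E,\ \tau=k].\tag{2.4}$$

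For (2.3), condition on the points in $\{1,\ldots,k+1\}$, including their labels in a finite system. We may assume that $W_1,\ldots,W_k\ge1$, $W_k=1$ and $W_{k+1}=2$, since otherwise $\mathcal E_k$ is impossible. Let $Y_s$ count the points in $\{k+2,\ldots,k+1+s\}$, and let $R=\max\{s\ge0:Y_s\ge s\}$. Then $\mathcal E_k=\{Y_s\le s\text{ for all }s\}$, and on this event $\tau-1=k+R$.

The remaining positions, or the remaining Poisson counts, are conditionally independent. As functions of them, $R$ and the indicator of $\mathcal E_k$ are monotone in opposite directions. By Lemma 1 it suffices to show that $k+ER\le3.4(k-1)$ under the conditional law. Since $P(Z_i\le l\mid Z_i>k+1)\le P(Z_i\le l)$, we have $EY_s\le(k+1+s)/8$ for a finite system. The same bound clearly holds for a Poisson system.

For $k=2$, (1.4) gives

$$ER\le\sum_{s\ge1}sP(Y_s\ge s)\le\sum_{s\ge1}\frac{((s+3)/8)^s}{(s-1)!}<1.4.$$

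Here the first four terms sum to less than $1.2$, the fifth is $1/24$, and the subsequent ratios are at most $9e/40<2/3$. For $k\ge3$, the second bound in (1.4), with $s=k-2+t$, gives

$$ER\le k-2+e^{3(2k-1)/8}4^{2-k}\sum_{t\ge1}t\,(e^{3/8}/4)^t\le k-2+1.64\cdot0.9<k-\tfrac12.$$

Both cases yield (2.3).

For (2.4) in a finite system, let $Z_i'$ be an independent copy of $Z_i$. Suppose that $\mathcal E_k$ occurs, $Z_i\le k$ and $Z_i'>\tau$. Replacing $Z_i$ by $Z_i'$ raises $W$ by one on $[Z_i,Z_i')$ and leaves it unchanged elsewhere. The new system satisfies $\mathcal E$, its value of $\tau$ is $k$, and its value of $\sigma$ is less than $Z_i$. As $Z_i$ and $Z_i'$ are exchangeable,

$$P(\mathcal E_k,\ Z_i\le k,\ Z_i'>\tau)\le P(\mathcal E,\ \tau=k,\ \sigma<Z_i'\le k).$$

Now sum over $i$. On $\mathcal E_k$ exactly $k-1$ points are at most $k$, and $\sum_iP(Z_i'\le l)\le\beta l$ for every $l$. So the sum on the left is at least $E[k-1-\beta\tau;\mathcal E_k]$. The sum on the right is at most the right side of (2.4).

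In a Poisson system with counts $n_j$ and means $\mu_j$, we delete the point instead. The expectation $E[n_j;\mathcal E_k]$ equals $\mu_j$ times the probability that $\mathcal E_k$ holds after a point is added at $j$. For $j\le k$ this is at most $\beta P(\mathcal E,\tau=k,\sigma<j)$. Summing over $j\le k$ gives (2.4).

*Step 2: the quadratic form.* For a bounded sequence $d$ put

$$Q(d)=E[d(\tau)^2-2d(\sigma)d(\tau);\mathcal E].$$

Suppose that $d(1)=0$. On $\{\sigma\ge2\}$ we use

$$2d(\sigma)d(\tau)\le\frac{\tau-1}{\sigma-1}d(\sigma)^2+\frac{\sigma-1}{\tau-1}d(\tau)^2,$$

and obtain

$$Q(d)\ge\sum_{k\ge2}\frac{d(k)^2}{k-1}\Big\{E[k-\sigma;\mathcal E,\tau=k]-E[\tau-1;\mathcal E_k]\Big\}.$$

By (2.3) the series converges absolutely, and $E[\tau;\mathcal E_k]\le4.4(k-1)P(\mathcal E_k)$. Thus (2.3) and (2.4) give

$$Q(d)\ge(\beta^{-1}-3.4-4.4\eta)\,E[d(\sigma)^2;\mathcal E]\ge0\qquad\text{if }d(1)=0.\tag{2.5}$$

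*Step 3: the least favourable sample.* Let $p_i$ be the law of $Z_i=\lceil\xi_i/\beta\rceil$. Then $\sum_ip_i(j)=m_j$, the length of $(\beta(j-1),\beta j]\cap(0,N]$. Every array of probability vectors with these sums arises from piecewise constant densities. The probability of (2.1) is a continuous function on this compact set of arrays.

Fix all the laws except two, $p$ and $q$. Let $\mathcal E,\sigma,\tau,Q$ refer to the system formed by the other $N-2$ points. The probability of (2.1) is the symmetric bilinear form

$$V(p,q)=\sum_{x,y}p(x)q(y)\,P(\mathcal E,\ \min(x,y)>\sigma,\ \max(x,y)>\tau).$$

If $f(k)=\sum_{j>k}p(j)$ and $g(k)=\sum_{j>k}q(j)$, this equals $E[f(\sigma)g(\tau)+f(\tau)g(\sigma)-f(\tau)g(\tau);\mathcal E]$. Hence, with $d=(f-g)/2$,

$$V(p,q)=V\Big(\frac{p+q}2,\frac{p+q}2\Big)+Q(d).\tag{2.6}$$

Suppose that both $p$ and $q$ give mass to $1$. Replacing $f,g$ by $\min(f,g),\max(f,g)$ preserves $p+q$. It does not increase $V$, since $Q(-|d|)\le Q(d)$. We may thus assume $f\le g$, and then $V(\nu,q-p)\ge0$ for every nonnegative measure $\nu$.

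Choose a measure $0\le\nu\le p$ on $\{2,3,\ldots\}$ of mass $q(1)$; this is possible because $p(1)+q(1)\le1$. Replace $p,q$ by $p-\nu+q(1)\delta_1$ and $q+\nu-q(1)\delta_1$. Since $V(\delta_1,\cdot)=0$, the new value is

$$V(p,q)-V(\nu,q-p)-V(\nu,\nu)\le V(p,q),$$

and one law fewer gives mass to $1$. After repeating this and relabelling, we have a minimizer with $p_1(1)=\beta$.

Among such minimizers choose one for which $\sum_{i\ge2}\sum_jp_i(j)^2$ is least. Any two of $p_2,\ldots,p_N$ have $d(1)=0$. By (2.5) and (2.6), replacing both by their average gives another minimizer. If they differed, this would reduce the sum of squares. Hence $p_2=\ldots=p_N$, which proves the first assertion.

*Step 4: the limit.* Adding an observation uniform on $(N,N+1]$ shows that $A_{N+1}\le A_N$. Consider arrays of the form just found, with $N\to\infty$ and $p_1\to a$ coordinatewise. Then $a\in\mathcal K_\beta$, and for each $n$ the counts at $1,\ldots,n$ converge in law to those defining $J(a)$. By (1.4), a violation at some $k>n$ has probability at most $\sum_{k>n}(e\beta)^k$, for every $N$ and also in the limit. So the probability of (2.1) tends to $J(a)$.

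Taking a convergent subsequence of minimizers, we find $A(\beta)=J(a)$ for some $a\in\mathcal K_\beta$. Conversely, every $a\in\mathcal K_\beta$ is a limit of the above kind. To see this, take $p_1(j)=a_j$ for $j\le N$, and spread the remaining mass over $j>N$ in proportion to $m_j$; note that $\sum_{j>N}m_j=(1-\beta)N\ge1$. This proves (1.1).

The same passage to the limit in Daniels' formula shows that $P(\mathcal E)=1-\beta$ for the Poisson system with all means $\beta$. If its first mean is changed to zero, $P(\mathcal E)$ becomes $\gamma=(1-\beta)e^\beta$.

*Step 5: proof of (1.2).* Fix $a\in\mathcal K_\beta$ and put $d(k)=\sum_{2\le j\le k}a_j$. For $0\le t\le1$ let $\psi(t)=P_t(\mathcal E)$, where the subscript refers to the Poisson system with means $0,\beta-ta_2,\beta-ta_3,\ldots$. This is the system for $t=1$ together with an independent Poisson process of finite intensity $(1-t)(a_j)_{j\ge2}$. We may therefore differentiate the Poisson expansion of $\psi$ term by term.

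Adding a point at $x$ changes $1_{\mathcal E}$ by $-1_{\mathcal E}1\{x\le\sigma\}$. The second difference, for points $x$ and $y$, is $1_{\mathcal E}\big(1\{x,y\le\sigma\}-1\{x,y\in(\sigma,\tau]\}\big)$. Consequently

$$\psi'(t)=E_t[d(\sigma);\mathcal E],\qquad\psi''(t)=-Q_t(d),\qquad J(a)=(1-\beta)\psi(1)-\psi'(1).$$

If $\sigma=k\ge2$, there are $k-1$ points in $\{2,\ldots,k\}$. Shifting by one and comparing with the system with all means $\beta$, we get $P_t(\mathcal E,\sigma\ge2)\le\beta$. So (2.5) and the Cauchy–Schwarz inequality give

$$-\psi''\ge\kappa(\psi')^2,\qquad\kappa=(1-3.4\beta)/\beta^2.$$

With $z=\psi'(1)\geq0$ it follows that $\psi'\ge z$ on $[0,1]$, and then that $\psi(1)\ge\gamma+z+\kappa z^2/2$. Thus

$$J(a)\ge(1-\beta)\gamma-\beta z+\tfrac12(1-\beta)\kappa z^2\ge(1-\beta)\gamma-\frac{\beta^2}{2(1-\beta)\kappa}.$$

This is the second inequality in (1.2).

For the first, take $a=(\beta,\alpha,0,0,\ldots)$. Given $W_1=1$, the probability of $\mathcal E$ is $\gamma$ if $W_2=1$. Call it $\gamma'$ if $W_2=2$. One step of the walk gives $\gamma=e^{-\beta}(\gamma'+\beta\gamma)$, and hence

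$$J(a)=e^{\alpha-\beta}\big[(1-\beta-\alpha)(\gamma'+(\beta-\alpha)\gamma)+\alpha\gamma\big]=(1-\beta)e^\alpha\big[(1-\beta-\alpha)(e^\beta-\alpha)+\alpha\big].$$

At $\alpha=0$ this is $(1-\beta)^2e^\beta$. For $0\le\alpha\le\beta^2$ its derivative is

$$(1-\beta)e^\alpha\big[-\beta(e^\beta-1)+\alpha(2+\beta-e^\beta)+\alpha^2\big]\le(1-\beta)(\alpha-\beta^2).$$

Integration over $[0,\beta^2]$ completes the proof of (a).

**(b):** Let $\lambda\ge4$. For a configuration of points on $(0,\infty)$, let $T$ be the first $k\ge1$ such that $(0,\lambda k]$ contains at most $k$ points. Then (2.2) fails exactly when the sample $(\xi_i)$ has $\lambda T<N$. If $T=k\ge2$, there are exactly $k$ points in $(0,\lambda k]$, and all of them lie in $(0,\lambda(k-1)]$.

*Step 1: Poisson probabilities.* Let $\pi_{k,r}$ be the probability of $T=k$ for a unit Poisson process with $r$ extra points in $(0,\lambda]$, and put $\pi_k=\pi_{k,0}$. Then $\pi_1=(1+\lambda)e^{-\lambda}$. For $k\ge2$ we have $\pi_{k,r}=0$ if $r>k$, and

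$$\pi_{k,r}=\frac rk\,e^{-\lambda k}\frac{(\lambda k)^{k-r}}{(k-r)!}\quad(1\le r\le k),\qquad\pi_k=\frac{(k-1)^{k-1}}{k!}(\lambda e^{-\lambda})^k.$$

The first formula is Lemma 2. For the second, apply Lemma 2 after the first step. This gives $e^{-\lambda k}(\lambda k)^k/k!$ times $E(Y-1)_+/(k-1)$, where $Y$ is binomial $(k,1/k)$, and $E(Y-1)_+=(1-1/k)^k$.

Since $(k/(k-1))^{k-1}\le e$, these formulas imply, for $k\ge2$ and $r\geq1$,

$$\pi_{k,r}\le er\lambda^{-r}\pi_k,\qquad\pi_{k+1}\le\lambda e^{1-\lambda}\pi_k\le\pi_k/5,\qquad\pi_2\le\pi_1/25.\tag{2.7}$$

Lagrange inversion gives $\sum_{k\ge1}\pi_k=e^{-\lambda}+1-e^{-\theta}$. For i.i.d. samples $P(T=k)\to\pi_k$ for each $k$, so $B(\beta)\le1-\sum\pi_k$. Both assertions of (b) will follow once we show that every sample satisfies

$$\sum_{k\le n}P(T=k)\le\sum_{k\le n}\pi_k\qquad\text{if }\lambda n<N.\tag{2.8}$$

*Step 2: domination.* Fix $k\le n$. Put $u_i=G_i(\lambda k)$, discard the indices with $u_i=0$, and let $t_i=G_i(\lambda(k-1))/u_i$. We consider measures on configurations in $(0,\lambda k]$, with $*$ denoting convolution under superposition.

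Let $\mathcal O$ be the unit mass at the empty configuration. Let $\mathcal D_i$ be the measure $dG_i$ on one-point configurations, and $\mathcal P_i$ the law of the Poisson process with intensity $dG_i$. The contribution of $\xi_i$ has law $(1-u_i)\mathcal O+\mathcal D_i$. Since $e^{u_i}\mathcal P_i\ge\mathcal O+\mathcal D_i$, we have

$$(1-u_i)\mathcal O+\mathcal D_i\le e^{u_i}\,\mathcal P_i*\big((1-u_i)\mathcal O+u_i\mathcal D_i\big).\tag{2.9}$$

The convolution of all the $\mathcal P_i$ is the law of a unit Poisson process on $(0,\lambda k]$.

Put $b_i=1-e^{u_i}(1-u_i)=u_i^2\int_0^1ye^{u_iy}dy$. The integral shows that

$$s_i:=u_i^2/(2b_i)\in[\tfrac12,1],\qquad e^{u_i}u_i^2\le e\,b_i.$$

Let $S$ be a random set that contains each $i$ independently with probability $b_i$. Convolve (2.9) over $i$ and expand, with $S$ recording the factors from which $u_i\mathcal D_i$ is taken.

For $k\ge2$, the event $T=k$ requires all extra points to lie in $(0,\lambda(k-1)]$, a set of $\mathcal D_i$-mass $u_it_i$. The event persists when these points are moved into $(0,\lambda]$. By (2.7), therefore,

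$$P(T=k)\le\pi_k\,Ew(S),\tag{2.10}$$

where $w(\emptyset)=1$ and $w(S)=er(e/4)^r\prod_{i\in S}t_i$ if $|S|=r\ge1$.

For $k=1$ the same expansion gives (2.10) with other weights: $1$ for the empty set, $e/(1+\lambda)<3/5$ for singletons, and $0$ for larger sets.

*Step 3: summation.* Define

$$\Phi_j=1-\prod_i\big(1-G_i(\lambda j)^2/2\big).$$

Then $\Phi_k=E[1-\prod_S(1-s_i)]$ and $\Phi_{k-1}=E[1-\prod_S(1-s_it_i^2)]$. In particular $\Phi_k\le P(S\ne\emptyset)$, so that

$$P(T=1)\le\pi_1\big(1-\tfrac25\Phi_1\big).\tag{2.11}$$

For $k\ge2$ we claim that every set $S$ satisfies

$$w(S)\le1-\tfrac23\Big[1-\prod_S(1-s_i)\Big]+\tfrac{10}3\Big[1-\prod_S(1-s_it_i^2)\Big].$$

For $S=\emptyset$ this is an equality. For $S=\{i\}$ put $c=2s_i/3\in[1/3,2/3]$. The right side is then

$$1-c+5ct_i^2\ge2t_i\sqrt{5c(1-c)}\ge2t_i\ge e^2t_i/4=w(S).$$

If $S$ contains distinct indices $i,j$, put $y=t_it_j\le1$. Since $\max_rer(e/4)^r=3e^4/64<2.6$, we have $w(S)\le2.6y$. Also

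$$\prod_{l\in S}(1-s_lt_l^2)\le(1-t_i^2/2)(1-t_j^2/2)\le(1-y/2)^2\le1-3y/4.$$

So the right side is at least $1/3+2.5y\ge2.6y$, and the claim is proved.

Taking expectations in the claim and using (2.10), we get

$$P(T=k)\le\pi_k\big(1-\tfrac23\Phi_k+\tfrac{10}3\Phi_{k-1}\big),\qquad2\le k\le n.\tag{2.12}$$

Add (2.11) and the inequalities (2.12). By (2.7), each $\Phi_k\ge0$ receives a nonpositive coefficient. This proves (2.8), and hence (b).

**(c):** Put $\delta=1-\beta$. For the upper bounds, take $N$ large and $\xi_i$ uniform on $(i-1,i)$. Then (2.1) requires $\xi_k>\beta k$, which has probability $k\delta$ for $k\le1/\delta$. Likewise (2.2) requires $\xi_{k+1}\le\lambda k$, which has probability $k\delta/\beta$ for $k\le\beta/\delta$. The two probabilities are thus at most $n!/n^n\le2^{1-n}$, with $n=\lfloor1/\delta\rfloor$ and $n=\lfloor1/\delta\rfloor-1$ respectively. This gives the upper bounds.

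For the lower bounds we may assume $\beta\ge1/2$, by monotonicity. Put $\Delta_k=K(\beta k)-EK(\beta k)$ in the case of (2.1), and $\Delta_k=EK(\lambda k)-K(\lambda k)$ in the case of (2.2). Either event holds if $\Delta_k<\delta k$ for all $k\ge1$. In each case all the $\Delta_k$ are monotone functions of the $\xi_i$, in the same direction.

We need two estimates. The first is

$$P(\Delta_k<y)\ge\min(1,y^2)/17,\qquad y>0.\tag{2.13}$$

If $\operatorname{Var}\Delta_k\le16$, this follows from Cantelli's inequality. Otherwise the Berry–Esseen inequality, with constant one, gives $P(\Delta_k\le0)\ge\frac12-(\operatorname{Var}\Delta_k)^{-1/2}\ge\frac14$.

The second is that, for an absolute constant $M\ge1$ and all integers $k,h\ge0$,

$$P\Big(\max_{0\le l\le h}|\Delta_{k+l}-\Delta_k|\ge y\Big)\le Mh^2y^{-4}.\tag{2.14}$$

Indeed, an increment over $l$ steps is, up to sign, a centred sum of independent indicators with total mean at most $2l$. Its fourth moment is therefore at most $3(2l)^2+2l\le14l^2$. For $h=2^j$, decomposition into dyadic intervals bounds the $L^4$ norm of the maximum by $\sum_{i=0}^j(14\cdot2^{j-i}4^i)^{1/4}=O(h^{1/2})$. Rounding $h$ up to a power of two and applying Markov's inequality gives (2.14).

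Let $D$ run through the powers of two. Put $y=\delta D$, $c=(2176M)^{-1/2}$ and $h=\lfloor cy^2\rfloor$. Divide the integers in $[D,2D)$ into at most $\min(D,1+D/(cy^2))$ runs, each of at most $h+1$ consecutive integers. For each run,

$$P(\Delta_k<y\text{ throughout the run})\ge\min(1,y^2)/136.$$

For $h=0$ this follows from (2.13). For $h\ge1$ we have $y\ge1$, and (2.13) and (2.14), applied with $y/2$, give the lower bound $1/68-1/136$.

Finally let $D_0=4\sqrt M\,\delta^{-2}$. By (2.14), the probability that $\max_{k\le2D}\Delta_k\ge\delta D$ for some $D\ge D_0$ is at most $\sum_{D\ge D_0}4M\delta^{-4}D^{-2}\le1/3$. Apply Lemma 1 to the complement of this event and to the runs with $D<D_0$. We obtain

$$-\log P(\Delta_k<\delta k\text{ for all }k\geq1)\le\log\frac32+\sum_{D\le1/\delta}D\log\frac{136}{(\delta D)^2}+\sum_{1/\delta<D<D_0}\Big(1+\frac1{c\delta^2D}\Big)\log136.$$

As $D$ runs through a geometric progression, both sums are $O(1/\delta)$, with absolute constants. This proves (c). ∎
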